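# A Short Proof That Huber's 1-D Iteration Is Nonexpansive About Its Fixed Points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Fessler's theorem that a step of Huber's one-dimensional iteration never increases the distance to any fixed point. The hypotheses are the original ones: each potential function $\psi$ is symmetric, differentiable and convex, and its weight $\dot\psi(t)/t$ is non-increasing for $t\ge0$, with a finite positive limit at zero. The proof writes the error as the effect of a change of weights, and bounds that effect by observing that one number lies between two others. It needs no secant slopes, sign cases, surrogate functions or values of the objective. The argument also gives strict inequality away from fixed points, and its non-strict form applies to the corresponding weighted-mean iteration in any real normed space.

**Keywords:** Robust estimation, iteratively reweighted least squares, Fejér monotonicity, image restoration.

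## I. INTRODUCTION

Coordinate-wise methods for edge-preserving image restoration repeatedly minimize scalar functions of the form

$$\phi(x)=\sum_{i=1}^m\psi_i(x-z_i),$$

where the $z_i$'s are given real numbers and the $\psi_i$'s are convex potential functions. The grouped coordinate descent algorithm of Fessler [1] does this by applying Huber's iteration [2], $x^{\rm new}=M(x^{\rm old})$, where

$$M(x)=x-\frac{\dot\phi(x)}{d(x)},\qquad d(x)=\sum_{i=1}^m\omega_i(x-z_i),\qquad \omega_i(t)=\frac{\dot\psi_i(t)}{t}.\tag{1}$$

Huber showed that such a step does not increase $\phi$. The theorem of [1, Section V] states that, under conditions C1 to C5 below, the step also does not increase the distance to any fixed point of $M$. Following [1], we call this property *nonexpansive*; it is also known as quasi-nonexpansiveness. (Convergence of the full grouped algorithm is announced in [1] without proof, and is not our subject.)

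The proof in [1] rests on a lemma about secant slopes that is verified in five cases. A second proof can be adapted from the analysis of Weiszfeld's method [3], but it requires Huber's surrogate inequality. In this paper we obtain the theorem from one identity and one chain of two inequalities. We first list the assumptions, then review the earlier arguments, and then give the proof.

## II. ASSUMPTIONS

As in [1], each function $\psi=\psi_i:\mathbb R\to\mathbb R$, with its weight $\omega=\omega_i$, satisfies the following conditions.

C1. $\psi(-t)=\psi(t)$ for all $t$.

C2. $\psi$ has a derivative $\dot\psi$ at every point.

C3. $\dot\psi$ is non-decreasing.

C4. $\omega(t)=\dot\psi(t)/t$ is non-increasing on $[0,\infty)$.

C5. The limit $\omega(0)=\lim_{t\to0}\dot\psi(t)/t$ exists and lies in $(0,\infty)$.

We use two elementary consequences.

P1. By C1 and C2, $\dot\psi$ is odd. Hence $\omega(t)=\omega(|t|)$ and $\dot\psi(t)=t\,\omega(t)$ for all $t$, including $t=0$.

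P2. By C5, $\dot\psi(t)>0$ for small $t>0$, and then by C3 for all $t>0$. Hence $\omega$ is positive everywhere, and (1) is well defined.

## III. HUBER'S ALGORITHM

### *A. Weighted Mean Form*

By P1, the mapping (1) is the familiar reweighted mean

$$M(x)=\frac{\sum_i\omega_i(|x-z_i|)\,z_i}{\sum_i\omega_i(|x-z_i|)}.\tag{2}$$

In particular, $\hat x$ is a fixed point exactly when

$$\sum_i\omega_i(|\hat x-z_i|)\,(z_i-\hat x)=0,\tag{3}$$

that is, when $\dot\phi(\hat x)=0$.

### *B. Earlier Arguments*

Nothing in this subsection is used in our proof.

Fessler [1] introduces the secant slope $\lambda(u,v)=(\dot\psi(u)-\dot\psi(v))/(u-v)$ and reduces the theorem to the bound $|1-\lambda(u,v)/\omega(u)|\le1$. He then treats separately the cases $v=0$, $u=0$, $v=-u$, $0<|v|<|u|$ and $0<|u|<|v|$. The fourth case is split again according to signs, and the fifth is reduced to the fourth.

The other route is the one used by Beck and Sabach [3] for Weiszfeld's method; see [4], [5] for related analyses of smoothed medians and M-estimators. In the present setting it has four steps:

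1. Prove Huber's inequality $\phi(y)\le\phi(x)+\dot\phi(x)(y-x)+\tfrac12d(x)(y-x)^2$, for example from the concavity of $\psi_i(\sqrt t)$.
2. Set $y=M(x)$ to obtain $\dot\phi(x)^2/(2d(x))\le\phi(x)-\phi(M(x))$.
3. Use convexity to obtain $\phi(x)-\phi(\hat x)\le\dot\phi(x)(x-\hat x)$ and $\phi(\hat x)\le\phi(M(x))$.
4. Expand $|M(x)-\hat x|^2$ and substitute these three bounds.

This route also yields estimates for the objective values, which ours does not. In higher dimensions it relies on an inner product.

We keep Fessler's plan of bounding each term and then averaging, and for $u\ne v$ our termwise bound $|\omega(u)-\omega(v)|\,|v|\le\omega(u)|u-v|$ is algebraically equivalent to his. The simplification comes from this way of writing it. Its left side involves only the magnitudes $|u|$ and $|v|$, so signs play no role, and there is no division, so zeros need no special care. For $\omega(t)=1/t$, the same estimate is the key step in the usual proof of the Massera–Schäffer inequality for normed spaces [6].

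## IV. THE 1-D SUBITERATION

### *A. Nonexpansive*

**Theorem** (Fessler [1])**.** Suppose each $\psi_i$ satisfies C1 to C5, and let $z_1,\dots,z_m\in\mathbb R$ be arbitrary. Then for every fixed point $\hat x$ of $M$ and every $x\in\mathbb R$,

$$|M(x)-\hat x|\le|x-\hat x|.$$

*Proof:*

Put $a_i=|x-z_i|$ and $b_i=|\hat x-z_i|$. By (2), and then subtracting (3),

$$d(x)\,(M(x)-\hat x)=\sum_i\omega_i(a_i)(z_i-\hat x)=\sum_i\big[\omega_i(a_i)-\omega_i(b_i)\big](z_i-\hat x).\tag{4}$$

If $b_i\le a_i$, then C4 and C3, in that order, give

$$\omega_i(a_i)\,b_i\;\le\;\omega_i(b_i)\,b_i\;\le\;\omega_i(a_i)\,a_i,\tag{5}$$

and if $b_i\ge a_i$ they give the reverse inequalities. Thus the middle number lies between the outer two, so

$$\big|\omega_i(a_i)-\omega_i(b_i)\big|\,b_i\;\le\;\omega_i(a_i)\,|a_i-b_i|\;\le\;\omega_i(a_i)\,|x-\hat x|.\tag{6}$$

The left side of (6) is the magnitude of the $i$th term of the last sum in (4). Summing over $i$ gives $d(x)|M(x)-\hat x|\le d(x)|x-\hat x|$, and $d(x)>0$. □

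### *B. Strict Inequality*

It is conjectured in [1] that the distance strictly decreases unless $x$ is a fixed point. (The conjecture is printed with $|M(x)-\hat x|$ on both sides, an evident misprint.) This can also be deduced from Lemma 1 of [1]. Here it is the equality case of (6).

*Corollary 1:* Under the hypotheses of the theorem, if $M(x)\ne x$, then $|M(x)-\hat x|<|x-\hat x|$.

*Proof:*

Suppose $|M(x)-\hat x|=|x-\hat x|$. Then both inequalities in (6) are equalities for every $i$. The first equality forces the middle number in (5) to equal $\omega_i(a_i)a_i$, so $\dot\psi_i(b_i)=\dot\psi_i(a_i)$. The second forces $(x-z_i)(\hat x-z_i)\ge0$. Since $\dot\psi_i$ is odd, these facts give $\dot\psi_i(x-z_i)=\dot\psi_i(\hat x-z_i)$. Summing over $i$ yields $\dot\phi(x)=\dot\phi(\hat x)=0$, so $M(x)=x$. □

### *C. Other Norms*

The proof of the theorem orders only the distances $a_i$ and $b_i$, never the points themselves. It therefore applies beyond the real line.

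*Corollary 2:* Let $z_1,\dots,z_m$ belong to a real normed space. Let each $\omega_i:[0,\infty)\to(0,\infty)$ be non-increasing, with $t\,\omega_i(t)$ non-decreasing. Define $M$ by (2), with the norm in place of the absolute value. Then $\|M(x)-\hat x\|\le\|x-\hat x\|$ for every $x$ and every fixed point $\hat x$ of $M$.

*Proof:*

Take $a_i=\|x-z_i\|$, $b_i=\|\hat x-z_i\|$ and $d(x)=\sum_i\omega_i(a_i)$. Identity (4) uses only linearity and the fixed-point equation, and (5) uses only the two monotonicity assumptions. The last step of (6) and the final summation are both instances of the triangle inequality. □

Corollary 2 concerns fixed points only. For a general norm, we do not claim that they minimize $\sum_i\psi_i(\|x-z_i\|)$.

## References

[1] J A Fessler. Grouped coordinate descent algorithms for robust edge-preserving image restoration. In *Proc. SPIE 3170, Image Reconstruction and Restoration II*, 1997.

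[2] P J Huber. *Robust statistics.* Wiley, New York, 1981.

[3] A Beck and S Sabach. Weiszfeld's method: Old and new results. *J. Optim. Theory Appl.*, 164(1):1–40, 2015.

[4] K Pillutla, S M Kakade, and Z Harchaoui. Robust aggregation for federated learning. arXiv:1912.13445.

[5] T Mathieu. Concentration study of M-estimators using the influence function. arXiv:2104.04416.

[6] J L Massera and J J Schäffer. Linear differential equations and functional analysis, I. *Ann. of Math.*, 67(3):517–573, 1958.
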